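\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Red}{\operatorname{Red}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Gaussian Models Are the Most Informative: Sharp Finite-Sample Information and Regret Bounds for Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information between a parameter and a sample is a basic measure of the difficulty of learning, as it equals the cumulative excess log-loss of the Bayes predictor. For regular models with $d$ parameters, it grows like $\frac d2\log n$. However, this law is asymptotic, and its finite-sample versions either lose the factor $\frac12$ or involve model-dependent constants that can be arbitrarily large. In this work, we show that exponential families need neither concession. For every $d$-dimensional exponential family and every conjugate prior worth $\kappa$ observations, we prove that $n$ observations carry at most $\frac d2\log(1+n/\kappa)$ nats about the parameter, with equality only for the Gaussian location family. This follows from a sharp inequality for any model whose Fisher information is dominated by the curvature of a log-concave prior. We also show that the Clarke--Barron expansion, with $n+\kappa$ in place of $n$, is a lower bound at every sample size. We then remove the conjugacy assumption by rescaling the base measure of an auxiliary family. Any parameter set of Kullback--Leibler diameter $\Delta$, in any exponential family, has minimax redundancy at most $\frac d2\log(1+2en\Delta/d)$, which is optimal up to the constant inside the logarithm. Finally, we prove a similar bound for individual sequences and apply it to logistic and softmax regression with a fixed design.
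\end{abstract}

\section{Introduction}
Many questions in learning theory reduce to measuring how much a sample reveals about the mechanism that produced it. Suppose that a parameter $\theta\in\R^d$ is drawn from a prior density $\omega$, and that $X^n=(X_1,\ldots,X_n)$ are independent draws from a distribution $P_\theta$. The \textit{information gain} $I(\theta;X^n)$ is the smallest expected cumulative excess log-loss of any sequential predictor~\cite{clarke1990,haussler1997opper}. Its supremum over priors is the minimax redundancy of the model~\cite{haussler1997}. It also controls the Bayes excess risk under other losses~\cite{xu2022}, and information gains drive the analysis of Thompson sampling~\cite{russo2016}.

The classical description of this quantity is due to Clarke and Barron~\cite{clarke1990,clarke1994}. For a fixed regular model with Fisher information $J(\theta)$, and under suitable conditions on the prior,
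\begin{equation}
I(\theta;X^n)=\frac d2\log\frac{n}{2\pi e}+h(\omega)+\frac12\E\log\det J(\theta)+o(1),\qquad n\to\infty, \label{eq:CB}
\end{equation}
where $h$ is the differential entropy. Rissanen~\cite{rissanen1996} obtained a parallel expansion for the regret on individual sequences. The remainders in these expansions depend on the model. Hence, they give no guarantee when $d$ is comparable to $n$, or when $J(\theta)$ varies over many orders of magnitude. Both situations are common for graphical models, covariance estimation, and softmax models with many classes.

Here, we ask whether the $\frac d2\log n$ law holds for exponential families \textit{at every sample size and with no constant that depends on the family}. There is a natural candidate for such a statement. For the Gaussian location family with a conjugate prior worth $\kappa$ observations, the information gain is exactly $\frac d2\log(1+n/\kappa)$. This expression makes sense for every exponential family, and by~\eqref{eq:CB} it has the correct growth in $n$. To our knowledge, it was not known whether it is a valid upper bound beyond families that permit explicit calculation.

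\subsection{Our approach and contributions}
We answer this question affirmatively. Our approach is to write the parameter as a triangular function of a standard Gaussian vector. This change of variables preserves the mutual information, and we show that it brings the \textit{average} Fisher information down to at most its Gaussian value, however irregular the original model is.

First, in Section~\ref{sec:setting}, we define the quantities of interest and explain why the desired inequality cannot be obtained from a bound that is uniform over parameter values.

Then, in Section~\ref{sec:analysis}, we study a general model with a log-concave prior $e^{-V}$. Theorem~\ref{thm:general} shows that if the Fisher information is at most $L\nabla^2V$, then the mutual information is at most $\frac d2\log(1+L)$. From this we obtain our main result (Theorem~\ref{thm:conjugate}): for every exponential family and every conjugate prior of strength $\kappa$,
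\begin{equation}
I(\theta;X^n)\le\frac d2\log\Big(1+\frac n\kappa\Big)\qquad\text{for all } n\ge1, \label{eq:main}
\end{equation}
with equality only in the Gaussian case. Corollary~\ref{cor:steps} adds a sharp bound for each prediction step, and shows that~\eqref{eq:CB} becomes a finite-sample lower bound when $n$ is replaced by $n+\kappa$.

Next, in Section~\ref{sec:minimax}, we pass to arbitrary priors and to individual sequences. We show that every finitely supported distribution is the law of one observation from some conjugate pair of prescribed strength. Applying~\eqref{eq:main} to this auxiliary pair yields bounds on minimax redundancy and minimax regret (Theorem~\ref{thm:minimax}). They have the optimal coefficient $d/2$, and they depend on the family only through the diameter of the parameter set.

Lastly, Sections~\ref{sec:examples} and~\ref{sec:applications} give examples and an application to prediction with bounded logits. The proofs are in the appendices.

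\subsection{Related work}
\textbf{Redundancy of parametric models.} Sharp results are available for particular families, notably the multinomial~\cite{krichevsky1981,xie1997}. For general models, metric entropy gives finite-sample bounds~\cite{haussler1997opper,yang1999}, as does the rate--distortion function of the prior~\cite{jeon2022}, but these must then be estimated for the model at hand. A uniform bound on the Hessian of the log-likelihood gives the coefficient $d/2$, with the worst-case curvature inside the logarithm~\cite{kakade2004,shamir2020}. Convexity or Lipschitz assumptions avoid the curvature but give the coefficient $d$~\cite{foster2018}, which is necessary for general Lipschitz classes~\cite{wu2022}. For exponential families, our bounds have the coefficient $d/2$ and no curvature constant.

The shortage of finite-sample theory for general exponential families was emphasized by Le Priol et al.~\cite{lepriol2021}. Their specific question, on the frequentist risk of the posterior mode, differs from ours. Chowdhury et al.~\cite{chowdhury2023} build confidence sets from a related Bregman information gain, for which the Gaussian formula serves as a large-sample approximation.

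\textbf{Mutual information and Fisher information.} The closest predecessors of Theorem~\ref{thm:general} are the inequalities of Efroimovich~\cite{efroimovich1979} and of Aras, Lee, Pananjady, and Courtade~\cite{aras2019}. The first involves the Fisher information of the prior and the average Fisher information of the model. The second applies to every log-concave prior, and involves the product of the prior variance and the average Fisher information. These quantities depend on the parametrization. In the natural parametrization of a conjugate pair they are not controlled by $n/\kappa$, and the bounds can be infinite (Section~\ref{sec:examples}). Our proof applies Efroimovich's argument after a suitable change of variables. Recently, Li and Zadik~\cite{li2026} worked in the opposite direction, deriving functional inequalities from limits on Bayesian estimation.

\textbf{Transport and convex geometry.} The estimate for our change of variables (Lemma~\ref{lem:transport}) is an analog, for the Knothe map~\cite{knothe1957}, of an inequality of Kolesnikov~\cite{kolesnikov2013} for the Brenier map. We prove it by the midpoint argument used in transport proofs of the Pr\'ekopa--Leindler inequality; see, e.g.,~\cite{barthe1998}. Combining~\eqref{eq:CB} and~\eqref{eq:main} as $n\to\infty$ gives the reverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Sch\"utt, and Werner~\cite{artstein2012}. Thus,~\eqref{eq:main} is a finite-sample strengthening of that inequality.

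\textbf{Self-couplings.} The pair in Proposition~\ref{prop:coupling} is one step of the marginal Gibbs chain studied in~\cite{diaconis2008}, and its linear regression property is that of Diaconis and Ylvisaker~\cite{diaconis1979}. The variational problem that prescribes its marginal is a softened version of the moment measure problem~\cite{cordero2015}, which Fathi~\cite{fathi2019} used to construct Stein kernels. An affine-invariant exponent of about $d/2$ also appears in the approximation of convex bodies by polytopes~\cite{naszodi2020}. Zou, Chen, \"Ozg\"ur, and Wang~\cite{zou2026} prove a Gaussian extremal inequality for information-constrained self-couplings, with applications to perceptual compression. For us the coupling is a tool: we need its exact regression identity, and we do not claim that its information cost is optimal.

\section{The setting, basic quantities, and interpretations} \label{sec:setting}
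\subsection{Exponential families and conjugate priors}
Let $\lambda$ be a $\sigma$-finite Borel measure on a Polish space $\mathcal X$, and let $t:\mathcal X\to\R^d$ be measurable. The associated exponential family consists of the distributions $P_\theta$ with $\lambda$-densities
\begin{equation}
p_\theta(x)=\exp\{\langle\theta,t(x)\rangle-A(\theta)\},\qquad A(\theta)=\log\int e^{\langle\theta,t\rangle}\,d\lambda,\qquad\theta\in\Theta_0, \label{eq:family}
\end{equation}
where $\Theta_0$ is the interior of $\{A<\infty\}$, assumed nonempty. On $\Theta_0$, the function $A$ is smooth and convex, $\nabla A(\theta)$ is the mean of $t(X)$, and $\nabla^2A(\theta)$ is both the covariance of $t(X)$ and the Fisher information. The family is \textit{minimal} if $\nabla^2A$ is positive definite. All logarithms are natural.

A \textit{conjugate prior of strength $\kappa>0$} is a probability density of the form
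\begin{equation}
\omega(\theta)\propto\exp\{\langle b,\theta\rangle-\kappa A(\theta)\}\,\mathbf 1\{\theta\in\Theta\}, \label{eq:prior}
\end{equation}
where $b\in\R^d$ and $\Theta\subset\Theta_0$ is open and convex. The choice $\Theta=\Theta_0$ gives the priors of~\cite{diaconis1979}, and other choices give their truncations. After $n$ observations, the posterior has the same form with strength $\kappa+n$. Hence, $\kappa$ is the number of observations that the prior is worth.

For a nonempty Borel set $S\subset\Theta_0$, we also consider the minimax redundancy and the minimax regret,
\begin{equation}
\Red_n(S)=\inf_Q\sup_{\theta\in S}\KL(P_\theta^{\otimes n}\Vert Q),\qquad
\Reg_n(S)=\log\int\sup_{\theta\in S}\prod_{i=1}^np_\theta(x_i)\,d\lambda^{\otimes n}(x).
\end{equation}
By Shtarkov's theorem~\cite{shtarkov1987}, $\Reg_n(S)$ is the smallest excess log-loss, relative to the best $\theta\in S$ in hindsight, that can be guaranteed on all sequences. It is attained by normalizing the maximized likelihood, and $\Red_n(S)\le\Reg_n(S)$.

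\subsection{The case of the Gaussian location family}
Suppose that $P_\theta=N(\theta,I_d)$ and $\Theta=\R^d$. Then~\eqref{eq:prior} is Gaussian with covariance $I_d/\kappa$, and the posterior is Gaussian with covariance $I_d/(\kappa+n)$. The entropy of the parameter therefore drops by exactly $\frac d2\log(1+n/\kappa)$, whatever the data. In other families, the shape of the posterior depends on the data, and its normalizing constant is usually intractable.

\subsection{The case of a fixed parameter: failure of the pointwise bound}
The information gain is the prior average of $\KL(P_\theta^{\otimes n}\Vert M_n)$, where $M_n$ is the marginal law of $X^n$. One might hope that this divergence obeys the Gaussian bound, at least at the center of the prior. This is false. Consider the Bernoulli family with the $\mathrm{Beta}(\kappa/2,\kappa/2)$ prior, which has strength $\kappa$, and let $n=3$. Each of the six nonconstant sequences has probability $\kappa/(8+8\kappa)$ under $M_3$. For the fair coin, the divergence is therefore $\frac34\log(1/\kappa)+O(1)$ as $\kappa\to0$, whereas the right-hand side of~\eqref{eq:main} is $\frac12\log(1/\kappa)+O(1)$. Thus,~\eqref{eq:main} relies on a compensation between different regions of the parameter space.

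\section{Analysis under a log-concave prior with dominated Fisher information} \label{sec:analysis}
In this section, we first work with a general statistical model and isolate the one property of conjugate pairs that we need. We then return to exponential families.

\subsection{Model and assumptions}
Let $\Theta\subset\R^d$ be open and convex. We draw $\theta$ from a density $\omega$ on $\Theta$ and observe $X$ with conditional density $p_\theta$ with respect to $\lambda$, where $p_\theta(x)$ is jointly measurable. The observation $X$ may be an entire sample.

\begin{assump} \label{as:prior}
The prior is $\omega=e^{-V}$, where $V\in\mathcal C^2(\Theta)$ is convex.
\end{assump}

\begin{assump} \label{as:fisher}
For each $x$, the map $\theta\mapsto\sqrt{p_\theta(x)}$ is in $\mathcal C^1(\Theta)$. Moreover, there is $L\ge0$ such that
\begin{equation}
J(\theta):=4\int\nabla_\theta\sqrt{p_\theta}\,\big(\nabla_\theta\sqrt{p_\theta}\big)^T\,d\lambda\ \preceq\ L\,\nabla^2V(\theta)\qquad\text{for all }\theta\in\Theta.
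\end{equation}
\end{assump}

Assumption~\ref{as:fisher} compares two matrices at the same point. Neither needs to be bounded above or below, or even integrable under the prior. We also impose no condition on the behavior of $\omega$ at the boundary of $\Theta$.

\subsection{Domination of the information gain by its Gaussian value}
The following theorem, proved in Appendix~\ref{app:general}, is the basis of all our upper bounds.

\begin{thm} \label{thm:general}
Under Assumptions~\ref{as:prior} and~\ref{as:fisher}, we have $I(\theta;X)\le\frac d2\log(1+L)$.
\end{thm}

The proof represents the parameter as $\theta=T(\xi)$, where $\xi\sim N(0,I_d)$ and $T$ is the Knothe map. The Fisher information about $\xi$ is $DT^TJ\,DT$, which is at most $L\,DT^T\nabla^2V\,DT$. The matrix $DT^T\nabla^2V\,DT$ may be large in places, but its expectation is at most $I_d$. This is the compensation anticipated in Section~\ref{sec:setting}. The logarithmic Sobolev inequality then converts the average Fisher information into the stated bound.

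For $n$ observations from~\eqref{eq:family} and the prior~\eqref{eq:prior}, we have $J=n\nabla^2A$ and $\nabla^2V=\kappa\nabla^2A$. This leads to our main result, whose proof is in Appendix~\ref{app:conjugate}.

\begin{thm} \label{thm:conjugate}
For every $d$-dimensional exponential family, every conjugate prior of strength $\kappa>0$, and every $n\ge1$,
\begin{equation*}
I(\theta;X^n)\le\frac d2\log\Big(1+\frac n\kappa\Big).
\end{equation*}
If the family is minimal, then equality holds if and only if $\Theta=\R^d$ and $A$ is quadratic, that is, the prior is untruncated and $t(X)$ follows a Gaussian location family.
\end{thm}

Theorem~\ref{thm:conjugate} places no restriction on the relative sizes of $n$, $d$, and $\kappa$. By Theorem~\ref{thm:general}, the inequality also survives if the prior is multiplied by a positive log-concave $\mathcal C^2$ factor, such as the one induced by a ridge penalty.

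\subsection{Interpretation in terms of prediction and the Clarke--Barron expansion}
Since every posterior is again a conjugate prior, Theorem~\ref{thm:conjugate} can be applied after each observation. Let $\hat P_n=\E[P_\theta\mid X^n]$ be the posterior predictive distribution. For a density $\omega$ satisfying Assumption~\ref{as:prior}, define
\begin{equation}
\delta(\omega)=\frac d2\log(2\pi e)-h(\omega)-\frac12\E_\omega\log\det\nabla^2V(\theta). \label{eq:delta}
\end{equation}
This is the deficit in the reverse logarithmic Sobolev inequality~\cite{artstein2012}. It lies in $[0,\infty]$ and vanishes for Gaussian densities. The following corollary is proved in Appendix~\ref{app:steps}.

\begin{cor} \label{cor:steps}
For a minimal family and a conjugate prior $\omega$ of strength $\kappa$, the following holds.
\begin{enumerate}
\item For every $n\ge0$, almost surely,
\begin{equation}
\E\big[\KL(P_\theta\Vert\hat P_n)\mid X^n\big]\le\frac d2\log\Big(1+\frac1{n+\kappa}\Big)\le\frac{d}{2(n+\kappa)}. \label{eq:step}
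\end{equation}
\item The gap $\frac d2\log(1+n/\kappa)-I(\theta;X^n)$ is nondecreasing in $n$ and lies in $[0,\delta(\omega)]$. In particular,
\begin{equation}
I(\theta;X^n)\ge\frac d2\log\frac{n+\kappa}{2\pi e}+h(\omega)+\frac12\E\log\det\nabla^2A(\theta). \label{eq:lower}
\end{equation}
\end{enumerate}
\end{cor}

The first part turns the familiar asymptotic risk $d/(2n)$ into a guarantee that holds from the first observation, conditionally on the data. The second part shows that the Gaussian formula and the Clarke--Barron formula enclose the information gain at all sample sizes, in an interval whose width does not depend on $n$.

\subsection{Behavior under arbitrary priors and individual sequences} \label{sec:minimax}
We now drop conjugacy. The link to Theorem~\ref{thm:conjugate} is the following proposition, proved in Appendix~\ref{app:coupling}.

\begin{prop} \label{prop:coupling}
Let $Z$ be a random vector in $\R^d$ with finite support, and let $\tau>0$. There is an exchangeable pair $(Z,Z')$ such that
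\begin{equation}
\E[Z'\mid Z]=\frac{Z+\tau\,\E Z}{1+\tau},\qquad\qquad I(Z;Z')\le\frac d2\log\Big(1+\frac1\tau\Big). \label{eq:coupling}
\end{equation}
\end{prop}

To construct the pair, we treat the possible values of $Z$ as the sufficient statistics of an auxiliary exponential family. We rescale its base measure so that, under a conjugate prior of strength $\tau$, one observation has exactly the law of $Z$. We then draw two observations.

We apply the proposition with $Z$ equal to the parameter of the original family. The log-likelihood~\eqref{eq:family} consists of a term that is linear in $\theta$ and the term $A(\theta)$. The regression identity controls the first. The second cancels in expectation because $Z$ and $Z'$ have the same law, and so its curvature never enters.

Let $D_\alpha$ be the R\'enyi divergence of order $\alpha$, with $D_1=\KL$. For a prior $\nu$ on $\Theta_0$ and a set $S\subset\Theta_0$, define
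\begin{equation*}
K(\nu)=\iint\KL(P_\theta\Vert P_{\theta'})\,d\nu(\theta)\,d\nu(\theta'),\qquad
\Delta_\alpha(S)=\sup_{\theta,\theta'\in S}D_\alpha(P_\theta\Vert P_{\theta'}).
\end{equation*}
Set $\Psi(r)=r$ for $0\le r\le1$ and $\Psi(r)=1+\log r$ for $r\ge1$, so that $\Psi(r)\le\log(1+er)$.

\begin{thm} \label{thm:minimax}
For every $d$-dimensional exponential family and every $n\ge1$, the following holds.
\begin{enumerate}
\item Under any prior $\nu$ on $\Theta_0$, we have $I(\theta;X^n)\le\frac d2\,\Psi\big(2nK(\nu)/d\big)$.
\item For any nonempty Borel set $S\subset\Theta_0$,
\begin{equation}
\Red_n(S)\le\frac d2\,\Psi\Big(\frac{2n\Delta_1(S)}{d}\Big)\le\frac d2\log\Big(1+\frac{2e\,n\Delta_1(S)}{d}\Big). \label{eq:red}
\end{equation}
\item For any such set $S$,
\begin{equation}
\Reg_n(S)\le\inf_{\tau>0}\Big\{\frac d2\log\Big(1+\frac1\tau\Big)+\tau n\Delta_{1+\tau}(S)\Big\}\le\frac d2+\frac d2\log\Big(1+\frac{2n\Delta_2(S)}{d}\Big). \label{eq:reg}
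\end{equation}
\end{enumerate}
Conversely, for every $d$ and $\Delta>0$, there are a $d$-dimensional family and a set $S$ with $\Delta_1(S)=\Delta$ and $\Delta_2(S)=2\Delta$ such that, for all $n$,
\begin{equation}
\Reg_n(S)\ge\Red_n(S)\ge\frac d2\log\Big(1+\frac{n\Delta}{\pi e\,d}\Big). \label{eq:converse}
\end{equation}
\end{thm}

The proof is given in Appendix~\ref{app:minimax}. Together,~\eqref{eq:red} and~\eqref{eq:converse} determine the largest possible redundancy of an exponential family, for all $n$, $d$, and $\Delta$, up to a universal constant inside the logarithm. Likewise,~\eqref{eq:reg} is optimal up to an additive $O(d)$. The set $S$ need not be convex, bounded, or separated from the boundary of $\Theta_0$.

\begin{remark}
A Gaussian conjugate pair has $K=d/\kappa$, so one may ask whether the first part holds with $\frac d2\log(1+nK/d)$. It does not. Take $d=n=1$ and a Bernoulli model whose success probability is $\frac12$ with prior probability $2\epsilon$, and $\epsilon/(1-2\epsilon)$ otherwise. As $\epsilon\to0$, both $I(\theta;X)$ and $K$ equal $\epsilon\log(1/\epsilon)+O(\epsilon)$, while the proposed bound is at most $K/2$. Hence, some condition on the prior is needed for exact Gaussian domination.
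\end{remark}

\section{Examples} \label{sec:examples}
\paragraph{Bernoulli observations} The uniform prior on the success probability has strength $\kappa=2$. In the natural parameter it is the logistic density, for which $h(\omega)=2$ and $\E\log A''(\theta)=-2$. Thus $\delta(\omega)=\frac12\log(\pi e)-1<0.073$, and for all $n$,
\begin{equation*}
\tfrac12\log(1+n/2)-0.073\le I(\theta;X^n)\le\tfrac12\log(1+n/2).
\end{equation*}
At $n=1$, the exact value is $\log2-\frac12\approx0.193$ and the upper bound is approximately $0.203$.

\paragraph{Exponential waiting times} For the exponential distribution with rate $r=-\theta$, the conjugate prior is proportional to $r^\kappa e^{-br}$ and the Fisher information is $r^{-2}$. If $\kappa\le1$, the average Fisher information is infinite. The bounds of~\cite{efroimovich1979,aras2019} are then vacuous in this parametrization, while Theorem~\ref{thm:conjugate} gives $\frac12\log(1+n/\kappa)$.

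\paragraph{Graphical models} Consider any graph with $k$ vertices and $m$ edges. The Ising model with unknown fields and couplings, and the centered Gaussian graphical model, are both exponential families with $d=k+m$. In the second case, the conjugate prior is the $G$-Wishart density, proportional to $\det(\Omega)^{\kappa/2}e^{-\tr(C\Omega)/2}$ on the precision matrices supported on the graph. In both cases, the expected Kullback--Leibler risk of the posterior predictive is at most $(k+m)/(2n+2\kappa)$. No assumption on degrees, temperature, or condition numbers is needed.

\paragraph{Mixture weights} Suppose that $\mathcal X$ is finite and that $p_\theta(x)$ is positive and affine in $\theta$ on a bounded open convex set. For any fully supported $Q$, the Hessian of $\theta\mapsto\KL(P_\theta\Vert Q)$ is the Fisher information. Therefore, Theorem~\ref{thm:general} gives~\eqref{eq:main} under the prior proportional to $\exp\{-\kappa\KL(P_\theta\Vert Q)\}$, although this model is generally not of the form~\eqref{eq:family}.

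\section{Applications to Prediction with Bounded Logits} \label{sec:applications}
We consider sequential prediction of labels under log-loss when the features $z_1,\ldots,z_n\in\R^d$ are known in advance. In logistic regression, the parameter $\theta$ assigns probability $\prod_i(1+e^{-y_i\langle\theta,z_i\rangle})^{-1}$ to $y\in\{-1,1\}^n$. This is a single observation from a $d$-dimensional exponential family on $\{-1,1\}^n$. Let $S$ consist of all $\theta$ with $\max_i|\langle\theta,z_i\rangle|\le B$. Any two likelihoods in $S$ differ by a factor of at most $e^{nB}$, so $\Delta_2(S)\le nB$. By~\eqref{eq:reg}, there is a sequential predictor whose regret against $S$, on every label sequence, is at most
\begin{equation}
\frac d2+\frac d2\log\Big(1+\frac{2nB}{d}\Big). \label{eq:logistic}
\end{equation}

For softmax regression with logits $\langle\theta,z_{i,y}\rangle$ bounded by $B$ in absolute value, each round changes a log-likelihood ratio by at most $4B$. Hence,~\eqref{eq:logistic} holds with $8nB$ in place of $2nB$, for any number of classes, where $d$ is the total number of parameters.

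For comparison, fix $d$ and let $B=n^\beta$ with $0<\beta<1$. The leading term of~\eqref{eq:logistic} is $(1+\beta)\frac d2\log n$. The curvature argument of~\cite{kakade2004} gives $(1+2\beta)\frac d2\log n$, and the convexity argument of~\cite{foster2018} gives $(1+\beta)d\log n$. Those two arguments also allow features that arrive online, which ours does not.

\section{Discussion}
Several questions remain. Firstly, Theorem~\ref{thm:conjugate} is exact, but Theorem~\ref{thm:minimax} leaves a gap in the constant inside the logarithm. Secondly, our bounds use the ambient dimension $d$. A version with an effective dimension would be useful when the data are informative in only a few directions, which may vary with $\theta$. Thirdly, the minimax bounds do not come with efficient predictors, and we do not know whether~\eqref{eq:logistic} persists for adaptively chosen features. Finally,~\eqref{eq:step} is an average over the posterior, so it does not resolve the frequentist question of~\cite{lepriol2021}.

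\begin{appendices}

\section{Supporting lemmas and definitions for Theorem~\ref{thm:general}}
We write $\gamma$ for the standard Gaussian measure on $\R^d$, $\varphi$ for its density, and $\Phi$ for the one-dimensional standard Gaussian distribution function.

\subsection{Gaussian coordinates for a log-concave prior}
\begin{lem} \label{lem:transport}
Under Assumption~\ref{as:prior}, there is a locally Lipschitz homeomorphism $T:\R^d\to\Theta$ that pushes $\gamma$ forward to $\omega$, satisfies $\omega(T)\det DT=\varphi$ almost everywhere, and obeys
\begin{equation}
\int DT(\xi)^T\,\nabla^2V(T(\xi))\,DT(\xi)\,d\gamma(\xi)\preceq I_d. \label{eq:transport}
\end{equation}
\end{lem}

\begin{proof}
We first construct $T$ and check its regularity. Extend $\omega$ by zero outside $\Theta$. Let $\Theta^{(i)}$ be the projection of $\Theta$ onto the first $i$ coordinates, which is open and convex. Let $\omega_i$ be the marginal density of these coordinates, with $\omega_0=1$. On $\Theta^{(i)}$, define
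\begin{equation*}
G_i(\theta_1,\ldots,\theta_i)=\int_{-\infty}^{\theta_i}\omega_i(\theta_1,\ldots,\theta_{i-1},s)\,ds,\qquad F_i=\frac{G_i}{\omega_{i-1}}.
\end{equation*}
A log-concave probability density decays exponentially, so $\omega_i$ and $G_i$ are finite. They are positive on $\Theta^{(i)}$, and they are log-concave because marginals of log-concave functions are log-concave~\cite{prekopa1973}. Hence $\omega_i$, $G_i$, and $F_i$ are locally Lipschitz on $\Theta^{(i)}$.

For fixed $(\theta_1,\ldots,\theta_{i-1})\in\Theta^{(i-1)}$, the function $F_i$ is an increasing bijection from an open interval onto $(0,1)$. Its derivative $\partial_iF_i=\omega_i/\omega_{i-1}$ is positive and jointly continuous. Therefore $F=(F_1,\ldots,F_d)$ is a continuous bijection from $\Theta$ onto $(0,1)^d$, and it is a homeomorphism by invariance of domain. On a small box around any point of $\Theta$, there are $c,C>0$ such that
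\begin{equation*}
|F_i(\theta)-F_i(\theta')|\ge c\,|\theta_i-\theta_i'|-C\sum_{j<i}|\theta_j-\theta_j'|,\qquad i=1,\ldots,d.
\end{equation*}
Induction on $i$ shows that $F^{-1}$ is locally Lipschitz.

Set $T(\xi)=F^{-1}(\Phi(\xi_1),\ldots,\Phi(\xi_d))$. This is a locally Lipschitz homeomorphism. Its $i$th coordinate depends only on $\xi_1,\ldots,\xi_i$, and $\partial_iT_i=\Phi'(\xi_i)\,(\omega_{i-1}/\omega_i)(T)>0$. Multiplying these derivatives gives
\begin{equation}
\omega(T(\xi))\prod_{i=1}^d\partial_iT_i(\xi)=\varphi(\xi). \label{eq:jacobian}
\end{equation}
The product is $\det DT$ wherever $T$ is differentiable, which is almost everywhere. By the change of variables formula for injective locally Lipschitz maps, $T$ pushes $\gamma$ forward to $\omega$.

We now prove~\eqref{eq:transport}. Fix $v\in\R^d$ and define
\begin{equation*}
T^\pm(\xi)=T(\xi\pm v),\qquad M=\frac{T^++T^-}{2},\qquad g_v=\frac{V(T^+)+V(T^-)}{2}-V(M)\ge0.
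\end{equation*}
The map $M$ takes values in $\Theta$ and is locally Lipschitz. It is triangular, with $M_i$ strictly increasing in $\xi_i$, so it is injective. The arithmetic--geometric mean inequality, applied to the diagonal entries, gives $\det DM\ge(\det DT^+\det DT^-)^{1/2}$ almost everywhere. Using~\eqref{eq:jacobian},
\begin{equation*}
1\ge\int e^{-V(M)}\det DM\,d\xi\ge\int e^{g_v(\xi)}\sqrt{\varphi(\xi+v)\varphi(\xi-v)}\,d\xi=e^{-\Vert v\Vert^2/2}\int e^{g_v}\,d\gamma.
\end{equation*}
By Jensen's inequality, $\int g_v\,d\gamma\le\Vert v\Vert^2/2$.

Replace $v$ by $\epsilon v$. At every point where $T$ is differentiable, $T(\xi+\epsilon v)-T(\xi-\epsilon v)=2\epsilon\,DT(\xi)v+o(\epsilon)$. Since $V$ is $\mathcal C^2$, it follows that
\begin{equation*}
\lim_{\epsilon\to0}\frac{g_{\epsilon v}(\xi)}{\epsilon^2}=\frac12\,v^TDT(\xi)^T\,\nabla^2V(T(\xi))\,DT(\xi)\,v.
\end{equation*}
By Fatou's lemma, the $\gamma$-integral of the right-hand side is at most $\Vert v\Vert^2/2$. This is~\eqref{eq:transport}.
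\end{proof}

\subsection{A dimensional logarithmic Sobolev inequality}
We use the Euclidean logarithmic Sobolev inequality with its equality cases~\cite{carlen1991}; see also~\cite[Theorem 8.14]{lieb2001}. It states that for $g\in H^1(\R^d)$ with $m=\int g^2>0$, and any $s>0$,
\begin{equation}
\int g^2\log\frac{g^2}{m}\le2s\int\Vert\nabla g\Vert^2-md\Big(1+\frac12\log(2\pi s)\Big), \label{eq:LSI}
\end{equation}
with equality if and only if $g^2/m$ is a Gaussian density with covariance $sI_d$. Write $\Ent_\gamma(f^2)=\int f^2\log(f^2/\int f^2d\gamma)\,d\gamma$.

\begin{lem} \label{lem:LSI}
Let $f:\R^d\to\R$ be locally Lipschitz, with $(1+\Vert\xi\Vert^2)f^2$ and $\Vert\nabla f\Vert^2$ in $L^1(\gamma)$, and let $m=\int f^2d\gamma$. For every $s>0$,
\begin{equation}
\Ent_\gamma(f^2)\le2s\int\Vert\nabla f\Vert^2d\gamma+\frac{1-s}{2}\int(\Vert\xi\Vert^2-d)f^2\,d\gamma+\frac{md}{2}(s-1-\log s). \label{eq:dimLSI}
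\end{equation}
If $m>0$ and equality holds, then $f^2\varphi/m$ is a Gaussian density with covariance $sI_d$.
\end{lem}

\begin{proof}
The case $m=0$ is trivial. Otherwise, let $g=f\sqrt\varphi\in H^1(\R^d)$ and $U=\int(\Vert\xi\Vert^2-d)f^2d\gamma$. The vector field $f^2\varphi\,\xi$ and its divergence are integrable, so the divergence integrates to zero. This gives $2\int f\langle\nabla f,\xi\rangle\,d\gamma=U$. Consequently,
\begin{align*}
\int\Vert\nabla g\Vert^2&=\int\Big\Vert\nabla f-\frac{f\xi}{2}\Big\Vert^2d\gamma=\int\Vert\nabla f\Vert^2d\gamma-\frac U4+\frac{md}{4},\\
\int g^2\log\frac{g^2}{m}&=\Ent_\gamma(f^2)-\frac U2-\frac{md}{2}\big(1+\log(2\pi)\big).
\end{align*}
Substituting these identities into~\eqref{eq:LSI} proves both claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}} \label{app:general}
Let $T$ be the map from Lemma~\ref{lem:transport}, and put $f_x(\xi)=\sqrt{p_{T(\xi)}(x)}$. Each $f_x$ is locally Lipschitz. Since $T$ pushes $\gamma$ forward to $\omega$,
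\begin{equation*}
I(\theta;X)=\int\Ent_\gamma(f_x^2)\,d\lambda(x).
\end{equation*}
By the chain rule, Tonelli's theorem, Assumption~\ref{as:fisher}, and~\eqref{eq:transport},
\begin{equation}
4\iint\Vert\nabla f_x\Vert^2\,d\gamma\,d\lambda(x)=\int\tr\big(DT^TJ(T)\,DT\big)\,d\gamma\le Ld. \label{eq:avgfisher}
\end{equation}
Moreover, $\int f_x^2(\xi)\,d\lambda(x)=1$ for every $\xi$, so
\begin{equation}
\iint f_x^2\,d\gamma\,d\lambda(x)=1,\qquad\iint\Vert\xi\Vert^2f_x^2\,d\gamma\,d\lambda(x)=d. \label{eq:moments}
\end{equation}
In particular, $f_x$ satisfies the hypotheses of Lemma~\ref{lem:LSI} for $\lambda$-almost every $x$. We integrate~\eqref{eq:dimLSI} over $x$. The middle term vanishes by~\eqref{eq:moments}, and~\eqref{eq:avgfisher} gives
\begin{equation*}
I(\theta;X)\le\frac{sLd}{2}+\frac d2(s-1-\log s).
\end{equation*}
For $s=1/(1+L)$, the right-hand side equals $\frac d2\log(1+L)$. \qed

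\section{Proof of Theorem~\ref{thm:conjugate}} \label{app:conjugate}
Regard $x=(x_1,\ldots,x_n)$ as one observation. Its density with respect to $\lambda^{\otimes n}$ is $\exp\{\langle\theta,t_n(x)\rangle-nA(\theta)\}$, where $t_n(x)=\sum_it(x_i)$. This density is positive and smooth in $\theta$, with Fisher information $n\nabla^2A$. The prior~\eqref{eq:prior} has $\nabla^2V=\kappa\nabla^2A$. Hence Theorem~\ref{thm:general} applies with $L=n/\kappa$, which proves the inequality.

Suppose that the family is minimal and that equality holds. Then, in Appendix~\ref{app:general}, equality must hold in~\eqref{eq:dimLSI} with $s=1/(1+L)$ for almost every $x$. For each such $x$, the continuous function $f_x^2\varphi$ is proportional to a Gaussian density with covariance $sI_d$. Taking logarithms, we find that
\begin{equation}
\xi\longmapsto\langle T(\xi),t_n(x)\rangle-nA(T(\xi))+\frac L2\Vert\xi\Vert^2\quad\text{is affine.} \label{eq:affine}
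\end{equation}
By minimality, $t_n$ has a nonsingular covariance. We can therefore choose $d+1$ such points $x$ at which the values of $t_n$ are affinely independent. Subtracting the corresponding functions~\eqref{eq:affine} shows that $T$ is affine. As $T$ is injective, $\Theta=T(\R^d)=\R^d$. Then~\eqref{eq:affine} shows that $A$ is quadratic, so $t(X)$ is Gaussian with a covariance that does not depend on $\theta$.

Conversely, suppose that $\Theta=\R^d$ and $\nabla^2A=\Sigma$ is constant and positive definite. The prior and posterior are then Gaussian, with covariances $(\kappa\Sigma)^{-1}$ and $((\kappa+n)\Sigma)^{-1}$. Their entropies differ by $\frac d2\log(1+n/\kappa)$. \qed

\section{Proof of Corollary~\ref{cor:steps}} \label{app:steps}
Almost surely, the posterior $\omega(\cdot\mid X^n)$ is a conjugate prior of strength $\kappa+n$. The left-hand side of~\eqref{eq:step} is the mutual information between $\theta$ and one observation under this prior. Thus,~\eqref{eq:step} follows from Theorem~\ref{thm:conjugate}. Taking expectations and using the chain rule,
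\begin{equation*}
I(\theta;X^{n+1})-I(\theta;X^n)\le\frac d2\log\frac{n+1+\kappa}{n+\kappa}.
\end{equation*}
Hence the gap, which is zero at $n=0$, is nondecreasing.

For the upper bound on the gap, we need $\delta(\omega)\ge0$ for every $\omega$ satisfying Assumption~\ref{as:prior}. This is the inequality of~\cite{artstein2012}, and we include a derivation under our hypotheses. Let $H=DT^T\nabla^2V(T)DT$. By~\eqref{eq:jacobian}, almost everywhere,
\begin{equation*}
\log\det\nabla^2V(T)+2\big(V(T)+\log\varphi\big)=\log\det H\le\tr H-d.
\end{equation*}
A log-concave density has finite entropy, so $V(T)+\log\varphi$ is $\gamma$-integrable, with mean $h(\omega)-\frac d2\log(2\pi e)$. By~\eqref{eq:transport}, the right-hand side is integrable with nonpositive mean. Therefore~\eqref{eq:delta} is well defined and lies in $[0,\infty]$.

Now let $\omega$ be the conjugate prior. If $\delta(\omega)=\infty$, there is nothing more to prove. Otherwise, $\log\det\nabla^2A(\theta)$ is integrable, and its posterior mean has the same expectation as its prior mean. Since $I(\theta;X^n)=h(\omega)-\E\,h(\omega(\cdot\mid X^n))$, we obtain
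\begin{equation*}
\frac d2\log\Big(1+\frac n\kappa\Big)-I(\theta;X^n)=\delta(\omega)-\E\,\delta\big(\omega(\cdot\mid X^n)\big)\le\delta(\omega).
\end{equation*}
Substituting $\nabla^2V=\kappa\nabla^2A$ into~\eqref{eq:delta} gives~\eqref{eq:lower}. \qed

\section{Proof of Proposition~\ref{prop:coupling}} \label{app:coupling}
Let $Z$ take the distinct values $z_1,\ldots,z_k$ with probabilities $\mu_1,\ldots,\mu_k>0$. If $k=1$, take $Z'=Z$. Otherwise, we translate so that $\E Z=0$. We may also assume that the $z_i$ span $\R^d$, since passing to their span only lowers the dimension. Then $\max_i\langle\eta,z_i\rangle>0$ for every $\eta\ne0$. By compactness, there is $r>0$ with $\max_i\langle\eta,z_i\rangle\ge r\Vert\eta\Vert$ for all $\eta$.

For $\alpha\in\R^k$, define
\begin{equation*}
A_\alpha(\eta)=\log\sum_{i=1}^ke^{\alpha_i+\langle\eta,z_i\rangle},\qquad
\mathcal G(\alpha)=-\frac1\tau\log\int_{\R^d}e^{-\tau A_\alpha(\eta)}\,d\eta-\sum_{i=1}^k\mu_i\alpha_i.
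\end{equation*}
Since $A_\alpha(\eta)\ge r\Vert\eta\Vert-\Vert\alpha\Vert_\infty$, the function $\mathcal G$ is finite and continuously differentiable. We claim that it attains its minimum.

Because $\sum_i\mu_iz_i=0$, the function $\mathcal G$ is invariant under $\alpha_i\mapsto\alpha_i+c+\langle\eta_0,z_i\rangle$ for all $c\in\R$ and $\eta_0\in\R^d$. The function $a_\alpha(\eta)=\max_i\{\alpha_i+\langle\eta,z_i\rangle\}$ is continuous and coercive, so it has a minimizer. Using the invariance, it suffices to minimize $\mathcal G$ over the closed set
\begin{equation*}
\mathcal W=\{\alpha\in\R^k:\ a_\alpha(0)=0\ \text{ and }\ a_\alpha(\eta)\ge0\text{ for all }\eta\}.
\end{equation*}
For $\alpha\in\mathcal W$, all coordinates of $\alpha$ are nonpositive, and $A_\alpha(\eta)\ge a_\alpha(\eta)\ge\max\{0,r\Vert\eta\Vert-\Vert\alpha\Vert_\infty\}$. Hence $\int e^{-\tau A_\alpha}\le C(1+\Vert\alpha\Vert_\infty)^d$, where $C$ does not depend on $\alpha$, and
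\begin{equation*}
\mathcal G(\alpha)\ge\big(\min_i\mu_i\big)\Vert\alpha\Vert_\infty-\frac d\tau\log(1+\Vert\alpha\Vert_\infty)-\frac{\log C}{\tau}.
\end{equation*}
Thus $\mathcal G$ is coercive on $\mathcal W$, which proves the claim.

Let $\alpha$ be a global minimizer. Consider the exponential family $q_\eta(z_i)=\exp\{\alpha_i+\langle\eta,z_i\rangle-A_\alpha(\eta)\}$ and the prior $\rho\propto e^{-\tau A_\alpha}$ on $\R^d$, which is conjugate with strength $\tau$. The condition $\nabla\mathcal G(\alpha)=0$ reads
\begin{equation*}
\int q_\eta(z_i)\,\rho(\eta)\,d\eta=\mu_i,\qquad i=1,\ldots,k.
\end{equation*}
Draw $\eta\sim\rho$, and then draw $Z$ and $Z'$ independently from $q_\eta$. The pair is exchangeable and has the required marginals. By data processing and Theorem~\ref{thm:conjugate},
\begin{equation*}
I(Z;Z')\le I(Z;\eta)\le\frac d2\log\Big(1+\frac1\tau\Big).
\end{equation*}

Finally, the posterior density of $\eta$ given $Z=z$ is proportional to $\exp\{\langle\eta,z\rangle-(1+\tau)A_\alpha(\eta)\}$. It is integrable, and so is its gradient, because $\nabla A_\alpha$ is bounded. The gradient therefore integrates to zero, which gives $(1+\tau)\E[\nabla A_\alpha(\eta)\mid Z=z]=z$. Since $\E[Z'\mid\eta,Z]=\nabla A_\alpha(\eta)$, we conclude that $\E[Z'\mid Z]=Z/(1+\tau)$. \qed

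\section{Proof of Theorem~\ref{thm:minimax}} \label{app:minimax}
\subsection{Arbitrary priors and minimax redundancy}
Write $K=K(\nu)$, which we may assume to be finite. Suppose first that $\nu$ has finite support, with mean $\bar\theta$. We have
\begin{equation}
\KL(P_\theta\Vert P_{\theta'})=A(\theta')-A(\theta)+\langle\nabla A(\theta),\theta-\theta'\rangle, \label{eq:bregman}
\end{equation}
and so $K=\E\langle\nabla A(\theta),\theta-\bar\theta\rangle$. Fix $\tau>0$ and put $u=\tau/(1+\tau)$. Let $(\theta,\theta')$ be the pair from Proposition~\ref{prop:coupling}, and given this pair, let $X^n\sim P_\theta^{\otimes n}$. Then $\E A(\theta')=\E A(\theta)$ and $\E[\theta-\theta'\mid\theta]=u(\theta-\bar\theta)$. By~\eqref{eq:bregman}, $\E\KL(P_\theta\Vert P_{\theta'})=uK$. The chain rule now gives
\begin{equation*}
I(\theta;X^n)\le I(\theta;\theta')+I(\theta;X^n\mid\theta')\le I(\theta;\theta')+\E\KL\big(P_\theta^{\otimes n}\Vert P_{\theta'}^{\otimes n}\big)\le\frac d2\log\frac1u+unK.
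\end{equation*}
The infimum of the right-hand side over $u\in(0,1)$ is $\frac d2\Psi(2nK/d)$.

For a general prior, let $\nu_k$ be the empirical measure of $k$ independent draws from $\nu$. Almost surely, $K(\nu_k)\to K(\nu)$ by the strong law for U-statistics. Also almost surely, the joint law of $(\theta,X^n)$ under $\nu_k$ converges weakly to the one under $\nu$, by the strong law applied to a countable convergence-determining class. Mutual information is lower semicontinuous under weak convergence, so the first part follows.

The redundancy--capacity theorem~\cite{haussler1997} states that, for distributions on a Polish space, $\Red_n(S)$ equals the supremum of $I(\theta;X^n)$ over priors on $S$. Every such prior has $K(\nu)\le\Delta_1(S)$, and $\Psi$ is increasing. This proves~\eqref{eq:red}.

\subsection{Individual sequences}
A sample of size $n$ is one observation from a $d$-dimensional exponential family, and R\'enyi divergences add over independent observations. Hence, it suffices to prove the first inequality in~\eqref{eq:reg} for $n=1$. Since $p_\theta(x)$ is continuous in $\theta$, we can replace $S$ by a countable dense subset. By monotone convergence, we may then assume that $S$ is finite. Fix $\tau>0$ with $\Delta_{1+\tau}(S)<\infty$.

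Let $\hat\theta(x)$ maximize $p_\theta(x)$ over $S$, with ties broken by a fixed order. Put $N=\int p_{\hat\theta(x)}(x)\,d\lambda(x)$, so that $\Reg_1(S)=\log N$. Draw $X$ from the density $q(x)=p_{\hat\theta(x)}(x)/N$, and set $Z=\hat\theta(X)$. Generate $Z'$ from $Z$ as in Proposition~\ref{prop:coupling}, conditionally independently of $X$. Let $Z''$ have the law of $Z$ and be independent of $(X,Z,Z')$. Since $q\le\sum_{\theta\in S}p_\theta$, we have $\E\Vert t(X)\Vert<\infty$, and all expectations below are finite.

By~\eqref{eq:coupling}, $\E[(1+\tau)Z'-\tau Z''\mid X]=Z$. Also, $\E A(Z')=\E A(Z'')=\E A(Z)$. In view of~\eqref{eq:family}, these identities give
\begin{equation}
\E\big[(1+\tau)\log p_{Z'}(X)-\tau\log p_{Z''}(X)\big]=\E\log p_Z(X)=\E\log q(X)+\log N. \label{eq:cancel}
\end{equation}
For $a,b\in S$, the definition of the R\'enyi divergence shows that
\begin{equation*}
r_{a,b}=p_a^{1+\tau}\,p_b^{-\tau}\exp\{-\tau D_{1+\tau}(P_a\Vert P_b)\}
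\end{equation*}
is a probability density. The difference between $I(Z',Z'';X)$ and $\E\log(r_{Z',Z''}(X)/q(X))$ is a conditional Kullback--Leibler divergence, so it is nonnegative. Together with~\eqref{eq:cancel}, this yields
\begin{equation*}
\log N-\tau\Delta_{1+\tau}(S)\le I(Z',Z'';X)=I(Z';X)\le I(Z';Z)\le\frac d2\log\Big(1+\frac1\tau\Big),
\end{equation*}
which is the first inequality in~\eqref{eq:reg}.

For the second inequality, let $r=2n\Delta_2(S)/d$, which we may assume to be finite. Recall that $\Delta_{1+\tau}\le\Delta_2$ for $\tau\le1$. If $r\ge1$, the choice $\tau=1/r$ gives $\frac d2(1+\log(1+r))$. If $r<1$, the choice $\tau=1$ gives $\frac d2(\log2+r)$. This is at most $\frac d2(1+\log(1+r))$, because $r-\log(1+r)$ is increasing.

\subsection{The lower bound}
Let $P_\theta=N(\theta,I_d)$, and let $S$ be the closed ball of radius $R=\sqrt{\Delta/2}$ about the origin. Since $D_\alpha(P_\theta\Vert P_{\theta'})=\alpha\Vert\theta-\theta'\Vert^2/2$, we have $\Delta_\alpha(S)=\alpha\Delta$. Let $\theta$ be uniform on the inscribed cube of side $2R/\sqrt d$, so that $e^{2h(\theta)/d}=2\Delta/d$. The sample mean $\bar X$ equals $\theta$ plus independent $N(0,I_d/n)$ noise. The entropy power inequality gives $e^{2h(\bar X)/d}\ge2\Delta/d+2\pi e/n$. Therefore,
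\begin{equation*}
\Red_n(S)\ge I(\theta;X^n)\ge h(\bar X)-\frac d2\log\frac{2\pi e}{n}\ge\frac d2\log\Big(1+\frac{n\Delta}{\pi e\,d}\Big),
\end{equation*}
which proves~\eqref{eq:converse}. \qed

\end{appendices}
\end{document}
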